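# The Exact Stability Region of Asynchronous Linear Mean Field Learning and An Application To Trade Crowding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trade crowding model of Cardaliaguet and Lehalle, each trader learns the net order flow by averaging his observations, with weights of his own between $1/(Cn)$ and $C/n$. This is known to lead to the equilibrium when the permanent market impact is small. We ask how small it has to be.

We study a general crowd whose members move, gradually and on arbitrary schedules, towards a common linear response to the population average. It converges for all such schedules if the spectrum of the response lies in the region $|\lambda|<\arg\lambda/\sin(\arg\lambda)$, which is bounded by the quadratrix of Hippias. It diverges for some schedule if an eigenvalue lies outside the closure of this region. We also find the exact region for $N$ agents revising one at a time. For nonlinear dissipative responses in a Hilbert space, the critical Lipschitz constant is $\pi/2$.

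For traders with identical preferences, this gives the exact impact up to which learning succeeds for every $C$. It is $2\pi\sqrt{\kappa\phi+\pi^2\kappa^2/T^2}$ when liquidation is mandatory. For heterogeneous preferences, with risk aversions bounded below and large enough terminal penalties, we obtain explicit bounds.

## 1 Introduction

A trader who executes a large order pays for his own market impact and for that of everyone trading at the same time. Cardaliaguet and Lehalle [CL] modeled this as a Mean Field Game (MFG) of controls. They also explained how its equilibrium can appear without coordination. After day $n$, trader $a$ mixes the observed net flow into his belief with a weight $p^{a,n}\in[1/(Cn),C/n]$. By [CL, Proposition 4.2], the beliefs approach the equilibrium if the permanent impact $\alpha$ is below some small $\alpha_1$ depending on $C$.

This rule has an unusual feature: the weights depend on both the trader and the day, so that different parts of the crowd may be attentive at different times. Is the smallness of $\alpha$ an artifact of the proof, or can the timing of attention prevent a market from learning its equilibrium? If it can, where is the threshold?

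To our knowledge, the literature does not answer this question. Fictitious play is known to converge without smallness in potential or monotone MFGs [CH, HS], and in some MFGs of controls [CLT, M], but the whole population then uses one weight. In macroeconomics, learning with a common decreasing weight is governed by the E-stability condition $\operatorname{Re}\lambda<1$ on the eigenvalues of the response [EH]. Its heterogeneous versions [G, HM, K] concern relative speeds which are asymptotically constant, at least on average. Arbitrary schedules are the subject of asynchronous iteration theory [CM, BT]. Wang, Yi, Zavlanos and Johansson [WYZJ] recently showed that asynchrony can destabilize a game, and proved convergence under quasidominance. For a large symmetric crowd, conditions of this last kind amount to a contraction, $|\lambda|<1$. Alternating responses of two populations are studied in [JYZ].

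We show that the truth lies strictly between the disk and the half-plane. For $0<\vartheta\le\pi$ and an integer $N\ge1$, set
$$\rho_N(\vartheta)=\frac{N\sin\frac{\vartheta}{N+1}}{\sin\frac{N\vartheta}{N+1}},\qquad \rho_\infty(\vartheta)=\frac{\vartheta}{\sin\vartheta},$$
with $\rho_N(0)=\rho_\infty(0)=1$ and $\rho_\infty(\pi)=\infty$. For $N\le\infty$, define the open set
$$\mathcal Q_N=\{\lambda\in\mathbb C:\ |\lambda|<\rho_N(|\arg\lambda|)\}.$$
Suppose that all agents keep learning, that they share a linear response, and that the average weight in each round is at most $1/N$. Then $\mathcal Q_N$ is, up to its boundary, the exact region of stability under all schedules (Theorem 5.2). The set $\mathcal Q_1$ is the unit disk. The limit $\mathcal Q_\infty$, which governs the weights of [CL] as $C$ ranges over $(1,\infty)$, contains the negative real axis and meets the imaginary axis in $(-i\pi/2,i\pi/2)$.

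Section 2 presents the trading model. Section 3 computes the critical impact for identical preferences. With mandatory liquidation, it also gives an exact equivalent of the best $\alpha_1$ as $C\downarrow1$, of order $(C-1)^{-2}$. Section 4 gives explicit bounds when preferences differ and may be correlated with the weights. Section 5 contains the general results, including nonlinear ones, and does not rely on the preceding sections.

## 2 Learning Within The Crowd

### 2.1 Modeling the traders and their beliefs

An agent $a=(b,u)$ has a type $b$, drawn from a probability space, and an independent label $u$, uniform on $[0,1]$. We write $\langle\cdot\rangle$ for the average over agents, and all data are measurable in $a$. The type fixes an initial inventory and a risk aversion $\phi^a\ge0$, both bounded, and a terminal penalty $A^a\in[0,\infty]$. The value $A^a=\infty$ stands for *mandatory liquidation*, $Q(T)=0$. The temporary and permanent impacts are $\kappa>0$ and $\alpha>0$.

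As in [CL], an agent who expects the net flow $\nu\in C([0,T])$ chooses his inventory $Q$ to maximize
$$\int_0^T\big(\alpha\nu Q-\kappa Q'^2-\phi^aQ^2\big)dt-A^aQ(T)^2 .$$
Put $\theta^a=\sqrt{\phi^a/\kappa}$, $c^a=A^a/\kappa$ and $\beta=\alpha/(2\kappa)$. Let $G^a\nu$ be the solution $E$ of
$$-E''+(\theta^a)^2E=\nu,\qquad E(0)=0,\qquad E'(T)+c^aE(T)=0,\tag{2.1}$$
and let $K^a\nu=(G^a\nu)'$. By the Euler–Lagrange equation, the optimal trading speed is $f^a+\beta K^a\nu$, where $f^a$ is bounded and does not depend on $\nu$.

Drop the index $a$ for a moment. Let $g$ be the multiple of $\cosh\theta(T-t)+c\,\theta^{-1}\sinh\theta(T-t)$ with $g(0)=1$, the cases $\theta=0$ and $c=\infty$ being understood as limits. The kernel of $K^a$ is
$$K^a(t,s)=\cosh(\theta t)\,g(s)\quad(t<s),\qquad K^a(t,s)=\theta^{-1}\sinh(\theta s)\,g'(t)\quad(t>s).\tag{2.2}$$
We have $g\ge0\ge g'$ and $\cosh(\theta t)g-\theta^{-1}\sinh(\theta t)g'=1$, so that $|K^a(t,s)|\le1$. Hence $K:=\langle K^a\rangle$ is a Hilbert–Schmidt operator on $L^2(0,T)$, with values in $C([0,T])$.

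An *equilibrium* is a solution of $\mu=\langle f\rangle+\beta K\mu$. The learning rule of [CL] is
$$m^{n+1}=\langle f^a+\beta K^a\mu^{a,n}\rangle,\qquad \mu^{a,n+1}=(1-p^{a,n+1})\mu^{a,n}+p^{a,n+1}\big(m^{n+1}+\varepsilon^{a,n+1}\big).\tag{2.3}$$
The initial beliefs are bounded in $C([0,T])$, and the errors satisfy $\|\varepsilon^{a,n}\|_\infty\le\varepsilon$. We call weights $p^{a,n}\in[0,1]$

- *persistent* if $\inf_a\sum_{k\le n}p^{a,k}\to\infty$;
- *gradual* if they are persistent and $\langle p^{a,n}\rangle\to0$;
- *$C$-admissible*, for $C>1$, if $1/(Cn)\le p^{a,n}\le C/n$.

Admissible weights are gradual. Gradual weights also allow a small part of the crowd to replace its beliefs entirely.

The market is *learnable* for a class of weights if it has a unique equilibrium $\mu$ and there is a constant $M$ such that every sequence (2.3) with weights in this class satisfies
$$\limsup_n\ \sup_a\|\mu^{a,n}-\mu\|_\infty\le M\varepsilon.\tag{2.4}$$
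For persistent weights, it is enough to prove $\limsup\|m^n-\mu\|_{L^2}=O(\varepsilon)$. Indeed, averaging gives the same $L^2$ bound for the beliefs. The bound on the kernels then controls $m^n-\mu$ uniformly, and averaging again gives (2.4).

Let $\alpha_1(C)$ be the supremum of the $\bar\alpha$ such that the market is learnable for $C$-admissible weights whenever $\alpha\le\bar\alpha$. The *critical impact* is
$$\alpha_*=\inf_{C>1}\alpha_1(C).$$

### 2.2 A spectral threshold

Write $\sigma(K)$ for the spectrum of $K$ and $\operatorname{sr}(K)$ for its spectral radius, and set
$$\alpha_s=2\kappa\inf_{\lambda\in\sigma(K)\setminus\{0\}}\frac{\rho_\infty(|\arg\lambda|)}{|\lambda|}.$$

**Proposition 2.1.** *Assume that $(\phi^a,A^a)\neq(0,0)$ for a set of agents of positive measure.*

*(i) We have $0<\alpha_s\le\pi\kappa/\operatorname{sr}(K)<\infty$.*

*(ii) If $\alpha>\alpha_s$, there are $C>1$, $C$-admissible weights and initial beliefs for which $(m^n)$ is unbounded, although there are no errors. In particular $\alpha_*\le\alpha_s$.*

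*(iii) If $\alpha<\alpha_s$, the market is learnable for gradual weights that depend on $a$ only through the label. If preferences are identical, it is learnable for all gradual weights.*

*Proof.* (i) By (2.2), $K(t,s)$ is positive for $t<s$ and negative for $t>s$, almost everywhere. Thus $\operatorname{tr}K^2=\iint K(t,s)K(s,t)\,dt\,ds<0$. By Lidskii's theorem the trace is the sum of the eigenvalues, so $\operatorname{sr}(K)>0$.

Let $K\nu=\lambda\nu$ with $\nu\ne0$, and put $E=\langle G^a\nu\rangle$. Then $E'=\lambda\nu$, and $\int\overline E\nu>0$ because each $G^a$ is positive definite. Since
$$(\operatorname{Re}\lambda)\int\overline E\nu=\tfrac12|E(T)|^2,$$
we get $\operatorname{Re}\lambda\ge0$. Hence $1\le\rho_\infty(|\arg\lambda|)\le\pi/2$, which proves (i).

(ii) Take beliefs and weights depending on the label only. The difference of two solutions of (2.3) then solves (5.1) with $F^a=\beta K$. This operator has an eigenvalue outside $\overline{\mathcal Q}_\infty$, with a continuous eigenfunction. Theorem 5.2(iii) gives unbounded beliefs. Beliefs are averages of initial beliefs and past flows, so the flows are unbounded too.

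(iii) Here $\sigma(\beta K)\subset\mathcal Q_\infty$. This set does not contain $1$, so there is a unique equilibrium. With identical preferences, $\mu^{a,n}-\mu$ solves (5.1) with $F^a=\beta K$. With weights depending on the label, the same is true of $x^{u,n}=\int\beta K^b(\mu^{(b,u),n}-\mu)\,db$, with errors $O(\varepsilon)$, and $\langle x^n\rangle=m^{n+1}-\mu$. In both cases Theorem 5.2(i) applies. ∎

Thus, apart from the case where nobody has any reason to liquidate, a restriction on $\alpha$ cannot be removed from [CL, Proposition 4.2].

## 3 Learning with identical preferences

In this section $\phi^a=\phi$ and $A^a=A$, with $(\phi,A)\ne(0,0)$.

### 3.1 The critical impact

For $z\in\mathbb C$ and $\gamma^2=\theta^2+z^2/4$, let
$$\Delta(z)=\cosh(\gamma T)+\Big(c-\frac z2\Big)\frac{\sinh(\gamma T)}{\gamma}\quad(A<\infty),\qquad \Delta(z)=\frac{\sinh(\gamma T)}\gamma\quad(A=\infty).$$
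Up to a positive factor, $\Delta(\beta)$ is the denominator in the closed form of the equilibrium [CL, Proposition 3.1]. It has no real zero, which is why the equilibrium exists for every $\alpha$. Its complex zeros decide whether this equilibrium can be learned.

**Theorem 3.1.** *With identical preferences,*
$$\alpha_*=2\kappa\min\big\{|z|\,\rho_\infty(|\arg z|):\ \Delta(z)=0\big\}.$$
*For $\alpha<\alpha_*$ the market is learnable for all gradual weights. For each $\alpha>\alpha_*$, some admissible weights and initial beliefs produce unbounded flows. Moreover:*

*(i) if $A=\infty$, then $\alpha_*=2\pi\sqrt{\kappa\phi+\pi^2\kappa^2/T^2}$;*

*(ii) if $\phi>0$, then for every $A$ we have $\alpha_*\to2\pi\sqrt{\kappa\phi}$ as $T\to\infty$.*

*Proof.* The number $1/z$ is an eigenvalue of $K$ exactly when $-E''+\theta^2E=zE'$ has a nonzero solution with the boundary conditions of (2.1). The solutions vanishing at $0$ are the multiples of $e^{-zt/2}\sinh(\gamma t)/\gamma$, and the terminal condition reads $\Delta(z)=0$. The first assertions therefore follow from Proposition 2.1.

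If $A=\infty$, the zeros are $z=\pm2i\sqrt{\theta^2+k^2\pi^2/T^2}$ for $k\ge1$. Since $\rho_\infty(\pi/2)=\pi/2$, this gives (i).

It remains to prove (ii) for $A<\infty$. Take $z=2i\sqrt{\theta^2+y^2/T^2}$ with $y$ in a complex neighborhood of $\pi$. Then $\Delta(z)/T\to(c-i\theta)\sin(y)/y$ uniformly. By Hurwitz's theorem, a zero of $\Delta$ tends to $2i\theta$. Hence $\limsup\alpha_*\le2\pi\kappa\theta$, and the minimizing zeros stay bounded.

Let $(z,\gamma)$ be a limit point of these zeros, with the choice $\operatorname{Re}\gamma\ge0$. If $\operatorname{Re}\gamma>0$, passing to the limit in $2\gamma e^{-\gamma T}\Delta=0$ gives $z/2=\gamma+c$. Then $\theta^2+c^2+2c\gamma=0$, which is impossible. So $\gamma$ is imaginary, and $z$ is imaginary with $|z|\ge2\theta$. This gives $\liminf\alpha_*\ge2\pi\kappa\theta$. ∎

### 3.2 Nearly equal weights

The next result is proved in Appendix A.

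**Proposition 3.2.** *Assume identical preferences and $A=\infty$. Then*
$$\alpha_1(C)\sim\frac{\pi\,\alpha_*}{(C-1)^2}\qquad\text{as }C\downarrow1 .$$
*On the other hand, for every $\alpha$ and $C$, the market is learnable for those $C$-admissible weights that have the form $r^a/n$ for large $n$.*

We summarize the case of identical preferences and mandatory liquidation.

**Stylized Fact 1** (Timing matters). *Permanent differences in learning speed never prevent convergence. Changes over time in who learns fastest can prevent it as soon as $\alpha>\alpha_*$.*

**Stylized Fact 2** (Fragile markets). *The critical impact is lowest when trading is cheap, risk aversion is low and the horizon is long.*

For $\kappa=0.2$, $\phi=0.1$ and $T=5$, the values used in [CL], and with $A=\infty$, we find $\alpha_*\simeq1.19$.

**Stylized Fact 3** (The value of gradual learning). *If everyone adopts yesterday's flow as his belief, stability is lost when $\operatorname{sr}(\beta K)=1$, that is, at $\alpha=2\alpha_*/\pi$. Gradual learning, on its worst schedule, raises this threshold by exactly the factor $\pi/2$.*

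## 4 Learning with heterogeneous preferences

When the weights depend on the label only, Proposition 2.1 gives the exact threshold. We now let them depend on the preferences in any way. We assume
$$0<\phi_-\le\phi^a\le\phi_+,\qquad A^a\ge\sqrt{\kappa\phi^a},\tag{4.1}$$
which allows the choice $A^a=\sqrt{\kappa\phi^a}$ made in [CL, Section 4]. Let $H=\langle(\kappa\phi^a)^{-1/2}\rangle^{-1}$ be the harmonic mean of $\sqrt{\kappa\phi^a}$.

**Theorem 4.1.** *Assume (4.1).*

*(i) For every $T$, the market is learnable for all gradual weights if $\alpha<\frac{8\pi}{3\sqrt3}H$.*

*(ii) Given $\bar\alpha<2\pi H$, the same holds for all $\alpha\le\bar\alpha$ once $T$ is large enough. Moreover*
$$2\pi H\le\liminf_{T\to\infty}\alpha_*\le\limsup_{T\to\infty}\alpha_*\le2\pi H\cosh\Big(\frac14\log\frac{\phi_+}{\phi_-}\Big).$$

If the risk aversions vary by a factor of $4$, the last two bounds differ by about $6\%$. The proof uses the following estimates, established in Appendix B.

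**Lemma 4.2.** *Under (4.1), in $L^2(0,T)$,*
$$\|K^a\|\le\frac1{2\theta^a},\qquad (K^a\nu,\nu)\le\frac{\|\nu\|^2}{4\theta^a}.$$
*There is also an equivalent scalar product $(\cdot,\cdot)_T$, independent of $a$, such that, uniformly in $a$ as $T\to\infty$,*
$$\|K^a\|_T\le\frac{1+o(1)}{2\theta^a},\qquad (K^a\nu,\nu)_T\le o(1)\|\nu\|_T^2.$$

*Proof of Theorem 4.1.* Give the agents the probability measure $w^a\,da$, where $w^a=H/\sqrt{\kappa\phi^a}$. Put $F^a(\nu)=(f^a+\beta K^a\nu)/w^a$. Since $F^a$ is affine, $x^{a,n}=F^a(\mu^{a,n})$ solves (5.1) for this measure, with errors $O(\varepsilon)$, and its mean is $m^{n+1}$.

In $L^2$, Lemma 4.2 gives the constants $L=\alpha/(4H)$ and $\ell=L/2$ in Corollary 5.3. The choice $\psi=\pi/3$ proves (i). With $(\cdot,\cdot)_T$, the constants are $L=\alpha/(4H)+o(1)$ and $\ell=o(1)$. Choosing $\psi<\pi/2$ with $\psi/\sin\psi>\bar\alpha/(4H)$ proves the first part of (ii), and hence the lower bound.

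For the upper bound, write
$$g(t)=\frac{e^{-\theta t}-\varrho\, e^{-\theta(2T-t)}}{1-\varrho\, e^{-2\theta T}},\qquad\varrho=\frac{c-\theta}{c+\theta}\in[0,1].\tag{4.2}$$
With $\theta_-=\sqrt{\phi_-/\kappa}$, formula (2.2) gives
$$K(t,s)=k(t-s)+O\big(e^{-\theta_-(t+s)}+e^{-\theta_-(2T-t-s)}\big),\qquad k(t)=-\tfrac12\operatorname{sgn}(t)\langle e^{-\theta^a|t|}\rangle .$$
The remainder has Hilbert–Schmidt norm $O(1)$. The main term has operator norm $O(1)$ and Hilbert–Schmidt norm $O(\sqrt T)$. So the remainder changes $\operatorname{tr}K^{2j}$ by $O(\sqrt T)$ for each fixed $j\ge1$, and dominated convergence gives
$$\frac1T\operatorname{tr}K^{2j}\to k^{*2j}(0)=\frac{(-1)^j}{2\pi}\int_{\mathbb R}J(\xi)^{2j}d\xi,\qquad J(\xi)=\Big\langle\frac{\xi}{\xi^2+(\theta^a)^2}\Big\rangle .$$
By Lidskii's theorem and Weyl's inequality, $|\operatorname{tr}K^{2j}|\le\operatorname{sr}(K)^{2j-2}\|K\|_{HS}^2$. Letting $T\to\infty$ and then $j\to\infty$, we get $\liminf\operatorname{sr}(K)\ge\max J$. Proposition 2.1 yields $\limsup\alpha_*\le\pi\kappa/\max J$. Finally,
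$$\frac{\xi}{\xi^2+\theta^2}=\frac1{2\theta\cosh\log(\xi/\theta)},$$
and it suffices to evaluate $J$ at $\xi=(\phi_-\phi_+/\kappa^2)^{1/4}$. ∎

## 5 A General Model for Asynchronous Learning

The agents now form an arbitrary probability space $\mathcal A$, and $X$ is a separable Banach space. Agent $a$ has a response $F^a:X\to X$, measurable in $a$, with $\sup_a\|F^a(0)\|<\infty$. Starting from bounded data, we consider
$$x^{a,n+1}=(1-p^{a,n+1})x^{a,n}+p^{a,n+1}\big(F^a(\langle x^n\rangle)+\varepsilon^{a,n+1}\big),\qquad\|\varepsilon^{a,n}\|\le\varepsilon.\tag{5.1}$$
With the common weight $1/n$, this is fictitious play.

We call (5.1) *stable* for a class of weights if $\langle F^a\rangle$ has a unique fixed point $x_*$ and there is a constant $M$ such that, for all weights in the class,
$$\limsup_n\ \sup_a\|x^{a,n}-F^a(x_*)\|\le M\varepsilon.$$
Weights have *size $h$* if they are persistent and $\langle p^{a,n}\rangle\le h$ for large $n$. For example, take $N$ agents who revise fully, one at a time and each infinitely often, against an average that includes themselves. Their weights have size $1/N$.

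**Theorem 5.1.** *Let $0<h\le1$ and $0<\psi<\pi/(1+h)$. If*
$$\sup_a\operatorname{Lip}(I+hF^a)<\frac{\sin((1+h)\psi)}{\sin\psi},\qquad\sup_a\operatorname{Lip}(hF^a)<\frac{\sin(h\psi)}{\sin\psi},\tag{5.2}$$
*then (5.1) is stable for weights of size $h$.*

**Theorem 5.2.** *Let $F^a(x)=f+Bx$, where $B$ is a bounded linear operator.*

*(i) If $\sigma(B)\subset\mathcal Q_N$ with $N<\infty$, then (5.1) is stable for weights of size $1/N$. If $\sigma(B)\subset\mathcal Q_\infty$, it is stable for gradual weights.*

*(ii) Suppose $B$ has an eigenvalue outside $\overline{\mathcal Q}_N$, with $N<\infty$. If $N$ groups of equal mass revise fully in cyclic order, then (5.1) has an unbounded error-free solution.*

*(iii) Suppose $B$ has an eigenvalue outside $\overline{\mathcal Q}_\infty$ and $\mathcal A=[0,1]$. Then, for some $C$, there are $C$-admissible weights for which (5.1) has an unbounded error-free solution.*

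**Corollary 5.3.** *Let $X$ be a real Hilbert space. Assume that every $F^a$ is $L$-Lipschitz and satisfies $(F^a(x)-F^a(y),x-y)\le\ell\|x-y\|^2$. If $L<\psi/\sin\psi$ and $\ell<\psi\cot\psi$ for some $\psi\in(0,\pi)$, then (5.1) is stable for gradual weights. For $\ell=0$ this condition is $L<\pi/2$, and $\pi/2$ cannot be replaced by a larger constant.*

The main difficulty is to control all schedules at once. We do so by bounding the total error of every coalition. Put $\Phi(t)=\sin(\psi t)/\psi$ and, for $d\in L^\infty(\mathcal A;X)$,
$$[d]=\sup\Big\{\frac{\|\langle\chi d\rangle\|}{\Phi(\langle\chi\rangle)}:\ \chi:\mathcal A\to[0,1],\ \langle\chi\rangle>0\Big\}.$$
Since $t\Phi(1)\le\Phi(t)\le t$ on $[0,1]$, this norm is equivalent to that of $L^\infty$.

The profile $\Phi$ has a geometric meaning. If the agents are spread uniformly on an arc of length $2\psi$ of the unit circle, then $\Phi(t)$ is the largest modulus of the total of a coalition of mass $t$. The use of an adapted norm for switched products goes back to Rota and Strang [RS]. The set of pairs $(\langle\chi\rangle,\langle\chi d\rangle)$ is the lift zonoid of Koshevoy and Mosler [KM].

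**Lemma 5.4.** *Under (5.2) there is $\eta\in(0,1)$ with the following property. Let $\langle p^{a,n}\rangle\le h$ for all $n$. Let $x^n$ solve (5.1), let $y^n$ solve it without errors, and put $d^n=x^n-y^n$ and $q^{a,n}=1-\prod_{k=1}^n(1-p^{a,k})$. Then*
$$[d^n]\le\big(1-\eta\inf_aq^{a,n}\big)\max\{[d^0],\varepsilon/\eta\}.\tag{5.3}$$

*Proof.* Let $L_1,L_2$ be the right-hand sides in (5.2). Then
$$\Phi(t+h)=L_1\Phi(t)+L_2\Phi(1-t),\tag{5.4}$$
because both sides solve $y''=-\psi^2y$ and agree at $t=0$ and $t=1$. Choose $\varsigma\in(0,1]$ such that the left-hand sides of (5.2) are at most $L_1-\varsigma$ and $L_2-\varsigma$, and set $\eta=\varsigma\Phi(1)/3$.

Rescaling the norm of $X$, we may assume $\max\{[d^0],\varepsilon/\eta\}=1$, the case where it vanishes being trivial. We prove by induction that, for every $\chi:\mathcal A\to[0,1]$,
$$\|\langle\chi d^n\rangle\|\le\Phi(\langle\chi\rangle)-\eta\langle\chi q^n\rangle .\tag{5.5}$$
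This holds for $n=0$, and it implies (5.3) because $\Phi(t)\le t$.

Assume (5.5) at step $n$ and fix $\chi$. Write $p=p^{\cdot,n+1}$, $\chi'=\chi(1-p)$ and
$$t=\langle\chi'\rangle,\quad k=\langle\chi p\rangle\le h,\quad e=\eta\langle\chi'q^n\rangle\le\eta,\quad v=\langle\chi'd^n\rangle,\quad w=\langle(1-\chi')d^n\rangle .$$
The induction hypothesis, applied to $\chi'$ and to its complement $1-\chi'$, gives
$$\|v\|\le\Phi(t)-e,\qquad\|w\|\le\Phi(1-t).$$
Let $D^a(x)=F^a(\langle y^n\rangle+x)-F^a(\langle y^n\rangle)$. As $\langle d^n\rangle=v+w$, we have
$$\langle\chi d^{n+1}\rangle=\Big(1-\frac kh\Big)v+\frac1h\langle\chi p\,Z\rangle,\qquad Z^a=v+hD^a(v+w)+h\varepsilon^{a,n+1}.$$
Split $Z^a$ into $v+hD^a(v)$, $h(D^a(v+w)-D^a(v))$ and the error. By (5.2), (5.4) and the inequality $\Phi(t)+\Phi(1-t)\ge\Phi(1)$,
$$\|Z^a\|\le(L_1-\varsigma)\Phi(t)+(L_2-\varsigma)\Phi(1-t)+\eta\le\Phi(t+h)-2\eta\le\Phi(t+h)-e-h\eta .$$
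Since $\Phi$ is concave on $[0,1+h]$, it follows that
$$\|\langle\chi d^{n+1}\rangle\|\le\Big(1-\frac kh\Big)\Phi(t)+\frac kh\Phi(t+h)-e-k\eta\le\Phi(t+k)-e-k\eta .$$
Finally $t+k=\langle\chi\rangle$ and $e+k\eta=\eta\langle\chi q^{n+1}\rangle$, which is (5.5) at step $n+1$. ∎

We turn to instability. Set
$$k_N(s)=\frac1N\sum_{j=1}^Ne^{-js/N},\qquad k_\infty(s)=\int_0^1e^{-su}du.$$
The next lemma is a root count of a kind that is classical for delay equations [H].

**Lemma 5.5.** *If $N\le\infty$ and $\lambda\notin\overline{\mathcal Q}_N$, the equation $\lambda k_N(s)=1$ has a root with $\operatorname{Re}s>0$.*

*Proof.* With $h=1/N$, and the obvious limit for $h=0$,
$$k_N(s)=e^{-(1+h)s/2}\,\frac{h\sinh(s/2)}{\sinh(hs/2)} .$$
Hence $1/k_N(\pm2i\psi)=\rho_N(\vartheta)e^{\pm i\vartheta}$ for $\vartheta=(1+h)\psi$. Moreover $\operatorname{Re}(k_N'/k_N)=-(1+h)/2$ on the imaginary axis, away from the zeros of $k_N$.

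For $0<t\le1$, count the roots of $t\lambda k_N(s)=1$ in $\operatorname{Re}s>0$, modulo $2\pi iN$ if $N<\infty$. They stay in a bounded set, so their number changes only when a root meets the imaginary axis. Such a root is simple, and its velocity $ds/dt=-k_N/(tk_N')$ has positive real part. The count is therefore nondecreasing in $t$. It increases at the value $t<1$ for which $t\lambda\in\partial\mathcal Q_N$. ∎

To use admissible weights, we replace full revisions by periodic learning rates. For a measurable $P$-periodic function $r:\mathbb R\to[1/C,C]$, put
$$S_r(u)=\frac1P\int_0^Pe^{-\int_{t-u}^tr}\,dt,\qquad k_r(s)=1-s\int_0^\infty e^{-su}S_r(u)\,du .$$

**Lemma 5.6.** *Let $\lambda\notin(-\infty,0]$ and suppose that $\lambda k_r(s)=1$ with $\operatorname{Re}s>0$. Then there are $C$-admissible weights on $[0,1]$, all smaller than $1$, for which (5.1) with $X=\mathbb C$ and $F^a(x)=\lambda x$ has an unbounded error-free solution.*

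*Proof.* The function $z(t)=1-s\int_0^\infty e^{-su-\int_{t-u}^tr}du$ is $P$-periodic, has mean $k_r(s)$, and solves $z'+sz=r(1-z)$. Hence $x^a(t)=e^{st}z(t+aP)$ solves
$$\dot x^a=r(t+aP)\big(\lambda\langle x\rangle-x^a\big).\tag{5.6}$$
The time-$P$ map $U$ of (5.6) on $L^\infty(0,1)$ thus has the eigenvalue $e^{sP}$, of modulus larger than $1$. The operator $U-e^{-\int_0^Pr}I$ factors through the map $x(0)\mapsto\langle x(\cdot)\rangle\in C([0,P])$, which is compact by Ascoli's theorem. So the spectrum of $U$ outside the closed unit disk is finite and nonempty.

We obtain an invariant splitting $Y_+\oplus Y_-$ with $Y_+\ne0$. For equivalent norms and some $\varrho_+>\varrho_->1$, we have $\|Uy\|\ge\varrho_+\|y\|$ on $Y_+$ and $\|Uy\|\le\varrho_-\|y\|$ on $Y_-$.

Let $t_n=\sum_{k\le n}1/k$. Take
$$p^{a,n}=\int_{t_{n-1}}^{t_n}r(t+aP)\,dt\quad(n>C),\qquad p^{a,n}=\frac1{Cn}\quad(n\le C).$$
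Step $n$ of (5.1) differs by $O(n^{-2})$, in operator norm, from the flow of (5.6) over $[t_{n-1},t_n]$. Let $n_j$ be the first $n$ with $t_n\ge jP$. The product $U_j$ of the steps from $n_j$ to $n_{j+1}$ then converges in norm to $U$. For large $j$, it preserves the cone $\|y_-\|\le\|y_+\|$ and multiplies $\|y_+\|$ there by at least $(\varrho_++\varrho_-)/2$.

This gives an unbounded solution starting from some round. It extends back to round $0$: each step $x\mapsto(1-p)x+p\lambda\langle x\rangle$ is invertible, since $\sup p<1$ and $1+\lambda\langle p/(1-p)\rangle\ne0$. ∎

*Proof of Theorem 5.1.* With $p\equiv h$ and no errors, Lemma 5.4 shows that one step of (5.1) is a strict contraction of $L^\infty(\mathcal A;X)$ for the norm $[\cdot]$. Hence $\langle F^a\rangle$ has a unique fixed point $x_*$.

For weights of size $h$, apply (5.3) with $y^{a,n}=F^a(x_*)$, starting from any large round $n_0$. By persistence,
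$$\limsup_n[d^n]\le(1-\eta)\max\{[d^{n_0}],\varepsilon/\eta\}.$$
Letting $n_0\to\infty$ gives $\limsup[d^n]\le\varepsilon/\eta$. The same bound holds for $\|\langle x^n\rangle-x_*\|$. The estimate for each agent follows from (5.1) by averaging. ∎

*Proof of Theorem 5.2.* (i) We complexify $X$ and put $h=1/N$. We first check that $F^a=\lambda I$ satisfies (5.2) for some $\psi$ whenever $\lambda\in\mathcal Q_N$.

If $|\lambda|<1$, a small $\psi$ works. Otherwise $N\ge2$, and $\rho_N$ is strictly increasing because $x\cot x$ decreases on $(0,\pi)$. There is then $\vartheta_0<|\arg\lambda|$ with $\rho_N(\vartheta_0)=|\lambda|$. For $\vartheta=(1+h)\psi$ and $\lambda_\vartheta=\rho_N(\vartheta)e^{i\vartheta}$, we have
$$|h\lambda_\vartheta|=\frac{\sin h\psi}{\sin\psi},\qquad1+h\lambda_\vartheta=\frac{\sin((1+h)\psi)}{\sin\psi}\,e^{ih\psi}.$$
Since $|1+h\lambda|<|1+h\lambda_{\vartheta_0}|$, both inequalities in (5.2) hold for $\vartheta$ slightly larger than $\vartheta_0$.

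Now let $\sigma(B)\subset\mathcal Q_N$. As $1\notin\mathcal Q_N$, there is a unique fixed point, and after subtracting it we may assume $f=0$. Let $\Gamma\subset\mathcal Q_N$ be a contour surrounding $\sigma(B)$. Let $x_\lambda^n$ solve (5.1) with $\lambda I$ in place of $B$, and with the same data and errors. It is a polynomial in $\lambda$. From $\lambda(\lambda-B)^{-1}=I+B(\lambda-B)^{-1}$, we get by induction
$$x^{a,n}=\frac1{2\pi i}\oint_\Gamma(\lambda-B)^{-1}x_\lambda^{a,n}\,d\lambda .$$
By compactness, finitely many pairs $(\psi,\eta)$ serve for all $\lambda\in\Gamma$. So $\langle x^n_\lambda\rangle$ is bounded uniformly in $n$ and $\lambda$, and the upper limit of its norm is $O(\varepsilon)$ uniformly in $\lambda$. Fatou's lemma gives $\limsup\|\langle x^n\rangle\|=O(\varepsilon)$, and averaging gives stability.

Finally, $1/\rho_N\to1/\rho_\infty$ uniformly on $[0,\pi]$. A compact subset of $\mathcal Q_\infty$ therefore lies in some $\mathcal Q_N$, and gradual weights have size $1/N$.

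For (ii) and (iii), it is enough to find an unbounded scalar solution for the eigenvalue $\lambda$. One then multiplies it by an eigenvector and takes the real or the imaginary part.

(ii) In cyclic order, the value adopted in round $n$ satisfies $y_n=\frac\lambda N(y_{n-1}+\dots+y_{n-N})$. With $s$ given by Lemma 5.5, $y_n=e^{sn/N}$ is an unbounded solution.

(iii) Let $r$ be $1$-periodic, equal to $C$ on $[0,C^{-1/2})$ and to $1/C$ on $[C^{-1/2},1)$. As $C\to\infty$, $S_r(u)\to(1-u)_+$ boundedly. Hence $k_r\to k_\infty$ locally uniformly in $\operatorname{Re}s>0$. By Lemma 5.5 and Hurwitz's theorem, $\lambda k_r(s)=1$ has a root there for large $C$. Since $(-\infty,0]\subset\mathcal Q_\infty$, Lemma 5.6 applies. ∎

*Proof of Corollary 5.3.* We have $\operatorname{Lip}(I+hF^a)\le1+h\ell+O(h^2)$. The right-hand sides of (5.2) are $1+h\psi\cot\psi+O(h^2)$ and $h\psi/\sin\psi+O(h^2)$. So (5.2) holds for small $h$. For the last assertion, apply Theorem 5.2(iii) to $x\mapsto iLx$ on $\mathbb C=\mathbb R^2$. ∎

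## 6 Conclusion

For a common linear response, the stability of a crowd under arbitrary schedules is decided by the spectrum of the response, apart from boundary cases, and round robin is the first schedule to fail. In the trade crowding model with identical preferences, this gives the exact critical impact. Above it, the equilibrium still exists and is unique, but traders who follow the rule of [CL] may never find it.

Some questions remain open. We do not treat $\alpha=\alpha_*$, nor compute $\alpha_1(C)$ for intermediate $C$. When the weights are correlated with heterogeneous preferences, we have bounds on the critical impact but not its value. Our nonlinear results concern agents who average their responses; for nonlinear responses, averaging observations is a different dynamics.

## Appendix A. Proof of Proposition 3.2

Equip $H^1_0(0,T)$ with the norm $(\int E'^2+\theta^2E^2)^{1/2}$. The functions $G(\mu^{a,n}-\mu)$ solve (5.1) in this space, with errors $O(\varepsilon)$ and response $BE=\beta G(E')$. Since $(BE,\tilde E)=\beta\int E'\tilde E$, the compact operator $B$ is skew-adjoint. By the proof of Theorem 3.1, its extreme eigenvalues are $\pm i\omega_1$, where $\omega_1=\pi\alpha/(2\alpha_*)$. We must show that the critical value of $(C-1)^2\omega_1$ tends to $\pi^2/2$.

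**Reduction to continuous time.** Given $C$-admissible weights, put $r^a(t)=np^{a,n}$ on $[t_{n-1},t_n)$. Suppose that the flow of
$$\dot x^a=r^a(t)\big(B\langle x\rangle-x^a\big)$$
decays exponentially in $L^2(\mathcal A;H_0^1)$, uniformly in the weights and in the starting time. Step $n$ of (5.1) differs from this flow by $O(n^{-2})$. On late time windows of a suitable fixed length, the iteration then halves the norm, while the errors add $O(\varepsilon)$. As $m^{n+1}-\mu=\beta\langle x^n\rangle'$, the market is learnable.

If $r^a$ is eventually constant, then $\frac d{dt}\langle\|x\|^2/r\rangle=-2\langle\|x\|^2\rangle$ from then on. This proves the second assertion. In general, by orthogonal decomposition, it suffices to treat the scalar responses $i\omega$, uniformly in $|\omega|\le\omega_1$.

**Stability.** Fix $\Lambda<\pi^2/2$. Let $\delta=(C^2-1)/2\sim C-1$ and $|\omega|\le\Lambda/\delta^2$. Change time so that $\langle r\rangle=1$. The rates then lie, at each time, in an interval of length at most $2\delta$. So $r=1+\delta\zeta$, where $\zeta=\zeta_0-\langle\zeta_0\rangle$ and $|\zeta_0|\le1$. For $y=\langle x\rangle$ and $v=x-y$,
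$$\dot y=(i\omega-1)y-\delta\langle\zeta v\rangle,\qquad\dot v=-v+\delta(i\omega-1)\zeta y-\delta(\zeta v-\langle\zeta v\rangle).$$
With $\varpi=|i\omega-1|$ and $W=\varpi|y|^2+\langle|v|^2\rangle$, we get
$$\dot W\le(-2+4\delta)W+2\delta\operatorname{Re}\big[(i\omega-1-\varpi)\,y\,\langle\zeta_0\overline v\rangle\big].\tag{A.1}$$
Here $|i\omega-1-\varpi|^2=2\varpi(\varpi+1)$ and $2\sqrt\varpi\,|y|\langle|v|\rangle\le W$. The last term of (A.1) is thus at most $\delta\sqrt{2(\varpi+1)}\,W$. If $\delta^2|\omega|\le1$, this gives $\dot W\le(-2+\sqrt2+O(\delta))W$.

Suppose now that $1\le\delta^2|\omega|\le\Lambda$. The derivatives of $\sqrt\varpi e^{-i\omega t}y$ and of $v$ (in $L^2$) are $O(\sqrt W)$. Over a period $P=2\pi/|\omega|=O(\delta^2)$, these quantities therefore vary by $O(\delta^2\sqrt W)$. For each agent,
$$\Big|\frac1P\int_t^{t+P}e^{i\omega\tau}\zeta^a_0(\tau)\,d\tau\Big|\le\frac1{2\pi}\int_0^{2\pi}|\cos\tau|\,d\tau=\frac2\pi .$$
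Integrating (A.1) over the period yields
$$W(t+P)\le\Big[1+P\Big(-2+\frac2\pi\sqrt{2\Lambda}+O(\delta)\Big)\Big]W(t).$$
Since $\Lambda<\pi^2/2$, we obtain the required uniform decay for each small enough $\delta$.

**Instability.** Fix $\Lambda>\pi^2/2$. Let $\delta=1-1/C$ and $\omega=\omega_1=\Lambda/\delta^2$. Take $r(t)=1+\delta\operatorname{sgn}\cos\omega t$, which lies in $[1/C,C]$. A primitive of $r$ is $t+\epsilon\tau(\omega t)$, where $\epsilon=\delta/\omega$ and $\tau(y)=\arcsin\sin y=\frac4\pi\sin y+\cdots$.

Let $c_j^\pm$ be the Fourier coefficients of $e^{\pm\epsilon\tau}$, and put $b_j=c_j^-c_{-j}^+$. Then $S_r(u)=e^{-u}\sum_jb_je^{ij\omega u}$, and
$$\sum_jb_j=1,\qquad\sum_{j\ne0}|b_j|=O(\epsilon^2),\qquad b_1=-\frac4{\pi^2}\epsilon^2+O(\epsilon^3).$$
The middle estimate follows from the Cauchy–Schwarz inequality and Parseval's identity. With $s=i\omega-1+q$, the equation $i\omega k_r(s)=1$ becomes
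$$q=\omega^2s\sum_{j\ne0}\frac{jb_j}{q+i(1-j)\omega}.$$
Let $\delta\to0$, with $q$ in a compact subset of $\{\operatorname{Re}q>1\}$. The term $j=1$ tends uniformly to $-4i\Lambda/(\pi^2q)$, and the other terms sum to $O(\omega^2\epsilon^2)=O(\delta^2)$. The limit equation has the root $q=(1-i)\sqrt{2\Lambda}/\pi$, whose real part exceeds $1$. By Hurwitz's theorem there is a root with $\operatorname{Re}s>0$ for small $\delta$. Lemma 5.6 shows that the market is not learnable for $C$-admissible weights. ∎

## Appendix B. Proof of Lemma 4.2

We drop the index $a$. For real $\nu$, let $E=G\nu$, $V(t)=\int_0^t\nu$ and $\Psi=(V+E')/\theta$. Then $K\nu=E'$, $\nu=\theta^2E-E''$ and $\Psi'=\theta E$. Direct computation gives
$$2\nu E'=(\theta^2E^2-E'^2)',\qquad2VE=(\Psi^2-E^2)',\tag{B.1}$$
$$\nu^2=\theta^4E^2+E''^2+2\theta^2E'^2-2\theta^2(EE')'\ \ge\ 4\theta^2E'^2-4\theta^2(EE')',\tag{B.2}$$
$$V^2=\theta^2\Psi^2+E'^2+2\theta^2E^2-2\theta(\Psi E)'\ \ge\ 4\theta^2E^2-4\theta(\Psi E)'.\tag{B.3}$$
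Both inequalities are instances of $(x-y)^2\ge-4xy$. Since $c\ge\theta$, the boundary conditions give $E(0)=0$, $E(T)E'(T)\le0$ and $|E'(T)|\ge\theta|E(T)|$.

Integrating (B.2) gives $\|K\|\le1/(2\theta)$. Integrating (B.1) gives $2(K\nu,\nu)\le E'(0)^2$. By (2.2), $E'(0)=\int g\nu$, and (4.2) shows that $0\le g(t)\le e^{-\theta t}$. So $E'(0)^2\le\|\nu\|^2/(2\theta)$, which proves the first part.

For the second part, let $w_0(t)=e^{-t/\sqrt T}$, $w_1(t)=w_0(T-t)$ and
$$\|\nu\|_T^2=\int_0^T(w_0V^2+w_1\nu^2),\qquad\text{so that}\qquad\|K\nu\|_T^2=\int_0^T(w_0E^2+w_1E'^2).$$
Note that $|w_i'|=w_i/\sqrt T$. Assume $\|\nu\|_T=1$. All the estimates below are uniform under (4.1).

Multiply the equality in (B.2) by $w_1$ and integrate by parts. For large $T$ this gives $\int w_1(E^2+E'^2+E''^2)=O(1)$. The Sobolev inequality on $[T-1,T]$ then bounds $E(T)$ and $E'(T)$. Next,
$$V(T)^2\le\frac4T\int_{T/2}^TV^2+T\int_{T/2}^T\nu^2,\qquad\text{hence}\qquad w_0(T)V(T)^2\le\frac4T+Te^{-\sqrt T/2}.$$
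Therefore $w_0(T)\big(\Psi(T)^2+E(T)^2\big)=o(1)$. The equality in (B.3), multiplied by $w_0$, now gives $\int w_0(\Psi^2+E^2)=O(1)$.

In the remaining integrations by parts, all terms containing $w_0'$, $w_1'$ or $w_0(T)$ are thus $o(1)$. The inequalities in (B.2) and (B.3) give $4\theta^2\|K\nu\|_T^2\le1+o(1)$. The identities (B.1) give
$$2(K\nu,\nu)_T\le w_1(0)E'(0)^2-\Psi(0)^2+o(1)=\big(e^{-\sqrt T}-\theta^{-2}\big)E'(0)^2+o(1)\le o(1).\qquad∎$$
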